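\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OG}{\mathrm{OG}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ez}{\mathbb E_0}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\tO}{\tilde O}
\newcommand{\tto}{\tilde o}
\newcommand{\ve}{\varepsilon}
\allowdisplaybreaks

\title{On the Exact Optimality Gap of Risk-Sensitive Variational Bayes\\ in Gaussian Process Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jaiswal, Honnappa and Rao bound the optimality gap of risk-sensitive variational Bayes (RSVB) by the posterior contraction rate. We determine how far this bound can be improved in their nonparametric example, Gaussian process classification with a truncated wavelet prior. We take uniform features in dimension $d$, periodic Daubechies wavelets, and a prior with $D\asymp n^{d/(2\alpha+d)}$ coefficients that decay with regularity below $\alpha$. For unequal misclassification costs, the worst-case expected gap over a Besov ball of smoothness $\beta$ that straddles the decision threshold has exact order
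\[
\min\big\{1,\ n^{-1/2}+(D/n)D^{-\beta/d}+(D/n)^2+\gamma/n\big\}.
\]
This holds for all $\alpha,\beta>0$ and all risk sensitivities $\gamma\ge0$, for the Gaussian variational family and for the exact posterior. When $\alpha=\beta$ and $\gamma$ is fixed, the contraction rate $\epsilon_n$ can therefore be replaced by $n^{-1/2}+\epsilon_n^3$, and by nothing smaller. For $\beta<d/4$ this is polynomially worse than a rule that only counts labels, and no data-driven choice of $\gamma$ helps. In the same model, the Bernstein--von Mises theorem for the class probability holds uniformly if and only if $\alpha+\beta>d/2$ and $\alpha>d/6$. It can fail even when the true regression function is constant.
\end{abstract}

\section{Introduction}

A risk-sensitive Bayesian decision maker with posterior $\Pi_n$, model risk $R(a,\theta)$ and sensitivity $\gamma>0$ solves
\begin{equation}\tag{SO}
\min_{a\in\mathcal A}\ \frac1\gamma\log \mathbb E_{\Pi_n}\big[e^{\gamma R(a,\theta)}\big].
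\end{equation}
Jaiswal, Honnappa and Rao \cite{JHR} approximate (SO) by restricting its Donsker--Varadhan dual to a variational family. They call the result risk-sensitive variational Bayes (RSVB). Naive VB and the loss-calibrated VB of \cite{LJ} appear in their framework at $\gamma\downarrow0$ and $\gamma=1$. For fixed $\gamma$ and a sufficiently rich family, they bound the excess risk of the RSVB decision, its \emph{optimality gap}, by a multiple of the contraction rate $\epsilon_n$ of the posterior. They leave the actual dependence on $\gamma$ as an open question.

In their two parametric examples the bound is $n^{-1/2}$ up to a logarithm. Their third example is Gaussian process classification \cite[Section 6.3]{JHR}. There the parameter is a function of smoothness $\beta$ on $[0,1]^d$, and the bound is at best $\epsilon_n=n^{-\beta/(2\beta+d)}$. Yet the risk depends on this function through a single number, the marginal class probability, which the label frequency estimates at rate $n^{-1/2}$. Either the bound is loose, or the decision maker pays for having modelled the whole function.

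We show that both are true. Throughout, features are uniform and the prior is a Daubechies wavelet series with $D\asymp n^{d/(2\alpha+d)}$ terms. Its coefficients decay with regularity $\alpha_0<\alpha$, so that the truncation does the smoothing. The variational family consists either of all Gaussians, as in \cite{JHR}, or of all distributions, in which case RSVB is (SO). Our contributions in this setting are as follows.
\begin{enumerate}
\item We find the bias of the fitted class probability, with its constants, for all $\alpha,\beta>0$ (Theorem~\ref{thm:bias}). It has two terms, of orders $(D/n)D^{-\beta/d}$ and $(D/n)^2$. The expansion allows $D$ to be any power of $n$ below one.
\item We compute the shift of the decision threshold caused by $\gamma$ (Theorem~\ref{thm:gamma}). This answers the question of \cite{JHR} for this example.
\item For unequal costs we prove upper and lower bounds on the worst-case optimality gap that match up to constants, uniformly in $\gamma\ge0$ (Theorem~\ref{thm:gap}). The RSVB decision is minimax rate optimal if and only if
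\[
\alpha+\beta\ge d/2,\qquad \alpha\ge d/6,\qquad \gamma=O(\sqrt n).
\]
\item We give a necessary and sufficient condition for the uniform Bernstein--von Mises (BvM) theorem for the class probability (Corollary~\ref{cor:bvm}). If $\alpha<d/6$, that is $D\gg n^{3/4}$, credible intervals have coverage tending to zero even when the labels are tosses of a biased coin, independent of the features.
\end{enumerate}

The source of the bias is simple. The model contains the constants, so the fitted regression function averages to the label frequency over the \emph{observed} features, up to $O(1/n)$. The risk averages it over the \emph{true} feature distribution. The two averages differ because every observation pulls the fit towards itself. The strength of this pull oscillates at the finest scale of the prior, and it is correlated with the error of the fit.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states the main results, Section~\ref{sec:special} specializes them, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

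\section{Existing literature and our work}\label{sec:lit}

The bounds of \cite{JHR} adapt the contraction theory of Zhang and Gao \cite{ZG} to RSVB. In the classification example they inherit the posterior rates of van der Vaart and van Zanten \cite{vdVvZ}. Such arguments control the error of the whole function and cannot detect cancellation in an integral of it.

Finer statements about functionals come from semiparametric BvM theory \cite{RR,CR}. The closest result for binary regression is due to Ray and van der Vaart \cite{RvdV}, who treat the mean response with missing data and a Dirichlet process prior on the feature distribution. Besides consistency, their general theorem has two hypotheses. The prior must be nearly invariant along the least favourable direction, and an empirical process must be uniformly small over the bulk of the posterior. The second hypothesis follows from a Donsker condition, such as smoothness above $d/2$. The counterexamples in \cite{RR,CR} arise because the prior represents the least favourable direction poorly. In our model that direction is the constant function, which the prior represents exactly. We evaluate the empirical process term instead of bounding it. For $\alpha=\beta$ it turns out to be harmless precisely when $\beta>d/4$.

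Katsevich and Rigollet \cite{KR} compare Gaussian variational inference with the exact posterior for general smooth targets. When the derivatives of the target are of constant size, their bounds need $D^2\ll n$. We start from the same first-order optimality conditions, for which see also \cite{Lam}. Both of our thresholds occur at $D\gg\sqrt n$, however, and we reach them by using the locality of wavelets.

Own-observation bias is well known for frequentist series and two-step estimators \cite{NR,CJM}. For least squares adjustment, Lei and Ding \cite{LD} identify it as a covariance of leverages and residuals. Portier and Segers \cite{PS} study the least squares counterpart of our functional when $D=o(\sqrt n)$. Bias formulas and corrections for generalized linear working models appear in \cite{gcomp,Zhao}. Our first bias term is the Bayesian form of this leverage--residual covariance, and we claim no novelty for that mechanism. Our second term is present under a correctly specified model. To our knowledge, the expansion for exact and variational posteriors, the matching lower bounds, and the resulting thresholds are new.

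The leading term in Theorem~\ref{thm:gamma} is the classical mean--variance expansion of the entropic risk. To justify it here we use a transport inequality of Bobkov and Ledoux \cite{BL}, in the form given by Cordero-Erausquin \cite{CE}.

\section{Problem Setup}\label{sec:setup}

We observe i.i.d.\ pairs $(Y_i,\xi_i)$, $i\le n$. The feature $Y_i$ is uniform on the torus $[0,1)^d$. The label $\xi_i\in\{0,1\}$ equals $1$ with conditional probability $\Psi(\theta_0(Y_i))$. Here $A(x)=\log(1+e^x)$, $\Psi=A'$ is the logistic function, and $\psi=\Psi'$. We write $\Ez$ for expectation over the sample. As in \cite{JHR}, the actions are $a=\pm1$, the costs $c_+,c_->0$ are given, and
\[
R(+1,\theta)=c_+(1-p(\theta)),\qquad R(-1,\theta)=c_-\,p(\theta),\qquad p(\theta)=\int\Psi(\theta(y))\,dy .
\]
The action $+1$ is optimal when $p_0:=p(\theta_0)$ exceeds the threshold $p^*:=c_+/(c_++c_-)$.

\subsection{Risk-Sensitive Variational Bayes}

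For a family $\mathcal Q$ and $\gamma>0$, the RSVB decision $\mathtt a_\gamma$ is any minimizer of
\begin{equation}\tag{RSVB}
\mathcal F_\gamma(a)=\sup_{Q\in\mathcal Q}\Big\{\mathbb E_Q[R(a,\theta)]-\frac1\gamma\KL(Q\|\Pi_n)\Big\}.
\end{equation}
Let $\hat Q$ minimize $\KL(Q\|\Pi_n)$ over $\mathcal Q$, and put $\hat p=\mathbb E_{\hat Q}[p(\theta)]$. The naive VB decision $\mathtt a_0$ minimizes $\mathcal F_0(a):=\mathbb E_{\hat Q}[R(a,\theta)]$.

\begin{definition}[Optimality gap]
The optimality gap of an action is $\OG(a)=R(a,\theta_0)-\min_{a'}R(a',\theta_0)$. It equals $(c_++c_-)|p_0-p^*|$ if $a$ is not optimal, and zero otherwise.
\end{definition}

\subsection{Notations and Definitions}

Let $\phi$ be the scaling function of a Daubechies wavelet with at least two vanishing moments. It is compactly supported and H\"older continuous \cite{Dau}. Let $\{\vartheta_{j,l}\}$ be the periodized tensor-product orthonormal basis. We index it so that level $j=0$ is the constant $1$ and the levels $j\le J$ span a space of dimension $2^{Jd}$.

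Given $\alpha,\beta>0$, let $J$ be the least integer with $2^{J(2\alpha+d)}\ge n$, and let $V$ be the span of the levels $j\le J$. Put
\[
D=2^{Jd},\qquad \rho=D/n\asymp n^{-2\alpha/(2\alpha+d)},\qquad b=D^{-\beta/d}\asymp n^{-\beta/(2\alpha+d)} .
\]
We write $K$ for the orthogonal projection onto $V$ and also for its kernel, and we set $k(y)=K(y,y)$. Their unscaled versions on $\mathbb R^d$ are
\[
K_0(y,y')=\sum_{l\in\mathbb Z^d}\prod_{i=1}^d\phi(y_i-l_i)\phi(y_i'-l_i),\qquad k_0(y)=K_0(y,y).
\]
The following constant depends only on $\phi$ and $d$:
\begin{equation}\label{eq:cphi}
c_\phi=\int_{[0,1]^d}\Big(2k_0(y)^2-k_0(y)-\int_{\mathbb R^d}K_0(y,y')^3\,dy'\Big)dy .
\end{equation}
The true parameter enters through
\[
f_0=\Psi(\theta_0),\quad w=\psi(\theta_0),\quad \sigma^2=\int w,\quad r=\theta_0-K\theta_0,\quad \ve_i=\xi_i-f_0(Y_i),\quad \bar\ve=\frac1n\sum_i\ve_i .
\]

Positive constants $c,C$ depend only on $d,\phi,c_\pm$ and the parameters $\alpha_0,\alpha,\beta,B$ in the assumptions below. The sample size is always large in terms of these. We write $\tO(x)$ for a quantity bounded by $Cx(\log n)^C$, and $\tto(x)$ for one bounded by $Cxn^{-c}$. A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$.

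\subsection{Assumptions}

\begin{assumption}[Prior]\label{as:prior}
The prior $\Pi$ is the law of $\sum_{j\le J}\sum_l\mu_jZ_{j,l}\vartheta_{j,l}$, where the $Z_{j,l}$ are independent standard Gaussians, $\mu_j=2^{-j(\alpha_0+d/2)}$, and $0<\alpha_0<\alpha$.
\end{assumption}

This is the prior of \cite{JHR,vdVvZ} for a specific basis, with their parameter $a$ renamed $\alpha_0$. For $\alpha_0\le\min(\alpha,\beta)$, Theorem 6.5 of \cite{JHR} bounds the gap at the rate $n^{-\min(\alpha,\beta)/(2\alpha+d)}\log n$. The best case of that bound, $\alpha=\beta$, is allowed here.

\begin{assumption}[Smoothness]\label{as:truth}
The parameter $\theta_0$ lies in the Besov ball
\[
\Theta=\Big\{\sum_{j,l}\theta_{j,l}\vartheta_{j,l}:\ |\theta_{j,l}|\le B2^{-j(\beta+d/2)}\Big\},\qquad B>|\log(c_+/c_-)| .
\]
\end{assumption}

The condition on $B$ says that $\Theta$ contains constant functions on both sides of the decision threshold.

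\begin{assumption}[Variational family]\label{as:family}
The family $\mathcal Q$ consists either of all nondegenerate Gaussian distributions on $V$, or of all distributions on $V$.
\end{assumption}

The first choice is the family of \cite{JHR}, after discarding its members at infinite divergence from $\Pi_n$. The second gives $\hat Q=\Pi_n$ and the exact problem (SO).

\section{Exact Asymptotics of the Optimality Gap}\label{sec:main}

Assumptions~\ref{as:prior}--\ref{as:family} are in force from now on, and all error terms are uniform over $\theta_0\in\Theta$. We first describe the fitted class probability.

\begin{theorem}\label{thm:bias}
The constant $c_\phi$ is strictly positive, and
\[
\hat p-p_0=\bar\ve+\mathcal B_n(\theta_0)+\mathcal R_n,\qquad
\mathcal B_n(\theta_0)=-\frac1n\int k\,w\,r+c_\phi\,(1-2p_0)\,\rho^2 ,
\]
where $(\Ez\mathcal R_n^2)^{1/2}=\tto(n^{-1/2}+\rho b+\rho^2)$. Outside an event of negligible probability, the values of $\hat p$ for the two families differ by $\tto(\rho^2)$.
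\end{theorem}

The term $\bar\ve$ has variance $\sigma^2/n$, which is the efficiency bound when the feature distribution is known. The first bias term is $O(\rho b)$. It has this order when the part of $\theta_0$ beyond the truncation level is aligned with the oscillation of $k$. The second term persists when $\theta_0\in V$. By the last assertion, neither term is caused by the variational approximation.

Next we isolate the effect of risk sensitivity. For $\gamma\ge0$, define $T_n(\gamma)$ by
\begin{equation}\label{eq:rule}
\mathcal F_\gamma(-1)-\mathcal F_\gamma(+1)=(c_++c_-)(\hat p-p^*)+T_n(\gamma).
\end{equation}
Thus $T_n(0)=0$, and $\mathtt a_\gamma$ is the sign of \eqref{eq:rule} whenever that expression is nonzero.

\begin{theorem}\label{thm:gamma}
Outside an event of negligible probability, simultaneously for all $\gamma\ge0$,
\[
T_n(\gamma)=\frac{\gamma}{2n}\Big\{(c_-^2-c_+^2)\,\sigma^2+O(\gamma/n)+\tto(1)\Big\}+O(1/n).
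\]
\end{theorem}

One might hope to tune $\gamma$ so that this shift cancels the bias. But $1-2p^*$ has the sign of $c_--c_+$. Near the threshold, risk aversion therefore pushes in the same direction as the second bias term, while the first term can take either sign. This leads to the main result. Define
\[
\Delta_n(\gamma)=\min\Big\{1,\ n^{-1/2}+n^{-\frac{2\alpha+\beta}{2\alpha+d}}+n^{-\frac{4\alpha}{2\alpha+d}}+\frac\gamma n\Big\}.
\]
The two middle terms are of orders $\rho b$ and $\rho^2$.

\begin{theorem}\label{thm:gap}
For all large $n$ and all $\gamma\ge0$, the following hold.
\begin{enumerate}
\item[(i)] For any costs, $\sup_{\theta_0\in\Theta}\Ez[\OG(\mathtt a_\gamma)]\le C\Delta_n(\gamma)$.
\item[(ii)] If $c_+\ne c_-$, there is a $\theta_0\in\Theta$, depending on $n$ and $\gamma$, under which
\[
\OG(\mathtt a_{\gamma'})\ge c\,\Delta_n(\gamma)\quad\text{simultaneously for all }\gamma'\ge\gamma
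\]
with probability at least $c$. In particular, $\sup_{\theta_0\in\Theta}\Ez[\OG(\mathtt a_\gamma)]\asymp\Delta_n(\gamma)$.
\item[(iii)] If $c_+=c_-$, $\beta\le2\alpha$ and $\gamma\le\sqrt n$, then again $\sup_{\theta_0\in\Theta}\Ez[\OG(\mathtt a_\gamma)]\asymp\Delta_n(\gamma)$.
\end{enumerate}
\end{theorem}

Part (ii) with $\gamma=0$ applies to every data-dependent choice of the risk sensitivity. As a benchmark, the rule that chooses $+1$ when $n^{-1}\sum_i\xi_i>p^*$ has expected gap at most $(c_++c_-)/(2\sqrt n)$. Le Cam's two-point argument with constant $\theta_0$ shows that no rule has a smaller worst-case order. Comparing $\Delta_n(\gamma)$ with $n^{-1/2}$ gives the three conditions in the introduction.

\section{Special Cases}\label{sec:special}

\subsection{Naive and Loss-Calibrated VB}

Suppose the truncation is tuned for estimating the function. Theorem~\ref{thm:gap} then reads as follows.

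\begin{corollary}
Let $\alpha=\beta$ and $\epsilon_n=n^{-\beta/(2\beta+d)}$. For any costs and any fixed $\gamma\ge0$, in particular for naive and loss-calibrated VB,
\[
\sup_{\theta_0\in\Theta}\Ez[\OG(\mathtt a_\gamma)]\asymp n^{-1/2}+\epsilon_n^3\asymp
\begin{cases} n^{-1/2},&\beta\ge d/4,\\ n^{-3\beta/(2\beta+d)},&\beta<d/4.\end{cases}
\]
\end{corollary}

For example, take $\beta=1$ and $d=10$. The bound of \cite{JHR} is $n^{-1/12}\log n$, the true worst-case gap is of order $n^{-1/4}$, and the minimax gap is of order $n^{-1/2}$.

\subsection{The Posterior of the Class Probability}

Let $\mathcal N_n$ be the law of $\sqrt n\,(p(\theta)-p_0-\bar\ve)$ under $\hat Q$, and let $d_{BL}$ be the bounded Lipschitz distance.

\begin{corollary}\label{cor:bvm}
For either family, $\sup_{\theta_0\in\Theta}\Ez[d_{BL}(\mathcal N_n,N(0,\sigma^2))]\to0$ if and only if
\[
\alpha+\beta>d/2\quad\text{and}\quad\alpha>d/6 .
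\]
If $\alpha<d/6$ and $\theta_0\in\Theta$ is a fixed nonzero constant, then the equal-tailed credible interval for $p$ of any fixed level in $(0,1)$ has coverage tending to zero.
\end{corollary}

\section{Conclusion}\label{sec:concl}

For the priors studied here, the contraction rate overstates the optimality gap of RSVB by a polynomial factor, while the parametric rate can understate it by a polynomial factor. The loss comes from the posterior itself. The Gaussian approximation reproduces it, and risk aversion cannot remove it in the worst case when the costs are unequal. We have not treated priors with $\alpha_0\ge\alpha$, mean-field families, or non-uniform features. For equal costs, the terms $\rho^2$ and $\gamma/n$ lose their leading coefficients at the threshold, and outside the range of Theorem~\ref{thm:gap}(iii) we do not claim that the upper bound is sharp.

\appendix
\section{Proofs}

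We use three published facts about a probability measure $\mu\propto e^{-W}$ on a Euclidean space, where $W$ is convex and $C^2$.
\begin{enumerate}
\item[(F1)] If $\nabla^2W\succeq t_0I$ with $t_0>0$, then $\Var_\mu F\le t_0^{-1}\mathbb E_\mu|\nabla F|^2$. Moreover, $\mu(|F-\mathbb E_\mu F|>t)\le2e^{-t_0t^2/2}$ for $1$-Lipschitz $F$ \cite{BGL}.
\item[(F2)] If $\mathcal C_t$ is the ball of radius $t$ about a fixed point, in any norm, then $t\mapsto\log\mu(\mathcal C_t)$ is concave \cite{Pre}.
\item[(F3)] Suppose $\mathbb E_\mu[|\theta|^2+|\nabla W|^2]<\infty$. For every $Q$, the infimum of $\mathbb E[W(\theta')-W(\theta)-\langle\nabla W(\theta),\theta'-\theta\rangle]$ over couplings of $\theta\sim\mu$ and $\theta'\sim Q$ is at most $\KL(Q\|\mu)$ \cite{BL,CE}.
\end{enumerate}

Function-valued remainders are measured in the supremum norm unless another norm is named. Put
\[
\kappa=1-2f_0,\qquad \lambda=b+\rho,\qquad \delta=b+\sqrt\rho .
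\]
Then $\psi'(\theta_0)=\kappa w$, $\delta=\tto(1)$, $\delta^2\le2\lambda$ and $\sqrt\rho\,\delta\le\lambda$.

\subsection{Wavelets and the design}

Fix $0<s<\min(1,\beta)$ such that $\phi$ is $s$-H\"older. A \emph{cell} is one of the $D$ dyadic cubes $I$ of side $2^{-J}$. Define the submultiplicative norms
\[
\|g\|_I=\sup_I|g|+\sup_{y\ne y'\in I}\frac{|g(y)-g(y')|}{(2^J|y-y'|)^s},\qquad \|g\|_*=\max_I\|g\|_I .
\]
Equip $V$ with the $L^2$ inner product, and let $(\phi_l)$ be its orthonormal basis of scaling functions. When restricted to a cell and rescaled, the elements of $V$ lie in one fixed finite-dimensional space of H\"older functions. Hence, for $u\in V$,
\begin{equation}\label{eq:equiv}
\|u\|_I^2\le CD\int_Iu^2,\qquad \|u\|_*\le C\|u\|_\infty\le C\sqrt D\max_l|\langle u,\phi_l\rangle| .
\end{equation}
If a function of two or three variables lies in $V$ in each variable, then the $\|\cdot\|_*$ norm of its diagonal is at most $C$ times the supremum of the function. This follows from \eqref{eq:equiv} by changing one variable at a time.

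The level-$j$ component of $\theta_0$ has supremum $O(2^{-j\beta})$ and $s$-H\"older constant $O(2^{j(s-\beta)})$. So $\theta_0,w,1/w,\kappa$ are uniformly bounded and $s$-H\"older, and $\|r\|_*\le Cb$. The function $K_y=K(y,\cdot)$ has $\|K_y\|_*\le CD$ and vanishes at distance more than $C2^{-J}$ from $y$. Thus $K$ is bounded in the supremum norm, and
\begin{equation}\label{eq:comm}
K(wg)=wKg+\tto(\|g\|_\infty),\qquad K(\kappa g)=\kappa Kg+\tto(\|g\|_\infty).
\end{equation}

Define $\Lambda$ on $V$ by $\Lambda\vartheta_{j,l}=\vartheta_{j,l}/(n\mu_j^2)$. Summing over levels gives $\|\Lambda u\|_\infty\le C2^{-2J(\alpha-\alpha_0)}\|u\|_\infty$ and $\|\Lambda K\theta_0\|_\infty\le CJ(n^{-1}+b\,2^{-2J(\alpha-\alpha_0)})$. Since $\alpha_0<\alpha$,
\begin{equation}\label{eq:prior}
\Lambda u=\tto(\|u\|_\infty),\qquad \Lambda K\theta_0=\tto(\lambda),\qquad \Lambda1=1/n .
\end{equation}

The empirical quantities we need are
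\[
\nu_ng=\frac1n\sum_ig(Y_i),\qquad \hat Kg=\frac1n\sum_ig(Y_i)K_{Y_i},\qquad S=\frac1n\sum_i\ve_iK_{Y_i} .
\]
Split each cell into $M\asymp\rho^{-1/2}$ congruent cubes. Call the design \emph{regular} if the number of points in each small cube is within a factor $1\pm\rho^{1/8}$ of $n/(DM)$. By Chernoff's bound this fails with probability at most $2DM\exp(-c\rho^{-1/4})$, which is negligible. On a small cube in $I$, a function $g$ oscillates by at most $CM^{-s/d}\|g\|_I$. A regular design therefore satisfies
\begin{equation}\label{eq:quad}
\nu_n(g1_I)-\int_Ig=\tto(\|g\|_I/D),\qquad \|\hat Kg\|_\infty\le C\|g\|_\infty,\qquad \hat Kg=Kg+\tto(\|g\|_*).
\end{equation}
Together with \eqref{eq:equiv}, this gives, for $u\in V$,
\begin{equation}\label{eq:gram}
\nu_n(u^21_I)\ge\tfrac12\int_Iu^2\ge c\|u\|_I^2/D .
\end{equation}
Call the sample \emph{regular} if the design is regular and $\|S\|_\infty\le\sqrt\rho\log n$. Given a regular design, the second condition fails with negligible probability. To see this, apply Hoeffding's inequality to each $\langle S,\phi_l\rangle$, using $\nu_n\phi_l^2\le C$, and then use \eqref{eq:equiv}.

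The posterior has density proportional to $e^{-nU}$ on $V$, where
\[
U(\theta)=\frac1n\sum_i\big[A(\theta(Y_i))-\xi_i\theta(Y_i)\big]+\tfrac12\langle\theta,\Lambda\theta\rangle,\qquad
\nabla U(\theta)=\hat K(\Psi(\theta)-f_0)+\Lambda\theta-S .
\]
Its Hessian is $H_{\psi(\theta)}$, where $H_gu=\hat K(gu)+\Lambda u$ is a symmetric operator on $V$. Put $H=H_w$ and $G=H^{-1}$. For a regular design, \eqref{eq:comm}--\eqref{eq:quad} give $Hu=wu+\tto(\|u\|_\infty)$. Since $w\ge c$, it follows that
\begin{equation}\label{eq:G}
Gu=u/w+\tto(\|u\|_\infty),\qquad u\in V .
\end{equation}
By a Neumann series, $H_g^{-1}$ is also bounded in the supremum norm whenever $\|g-w\|_\infty$ is small.

These statements, and those of the next subsection, remain valid with the same proofs if the last observation is deleted from all sums. In that case we keep $J$, the prior and the normalization $1/n$ unchanged.

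\subsection{Localization and moments}

From now on $E$, $\Var$ and $\Cov$ refer to $\theta\sim\hat Q$. Put
\[
m=E\theta,\qquad z=\theta-m,\qquad v(y)=Ez(y)^2,\qquad \hat f(y)=E\Psi(\theta(y)),
\]
and let $\mathcal D(\theta,u)=U(\theta+u)-U(\theta)-\langle\nabla U(\theta),u\rangle$.

\begin{lemma}\label{lem:loc}
For a regular sample and either family, $\hat Q$ exists, is unique, and has the following properties.
\begin{enumerate}
\item[(i)] $m=\theta_0+\tO(\delta)$, and $E[(1+\|z\|_\infty)^q\,1\{\|z\|_\infty>\sqrt\rho\log n\}]$ is negligible for each fixed $q\ge0$.
\item[(ii)] $nE[F\,\nabla U]=E\nabla F$ for affine $F$. If $\hat Q=\Pi_n$, this holds for every smooth $F$ such that $F$ and $\nabla F$ grow polynomially.
\item[(iii)] If $|F|+\|\nabla F\|_2\le C$, then $\Var F\le Cn^{-1}E\|\nabla F\|_2^2$ up to a negligible term.
\item[(iv)] For $Q\in\mathcal Q$, we have $\KL(Q\|\Pi_n)-\KL(\hat Q\|\Pi_n)\ge n\inf\mathbb E\,\mathcal D(\theta,\theta'-\theta)$, where the infimum is over couplings of $\theta\sim\hat Q$ and $\theta'\sim Q$.
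\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The exact posterior.} Part (ii) is integration by parts, and (iv) is (F3). For the other parts we compare $\Pi_n$ with a strongly log-concave measure.

Let $\eta\in(0,1)$. Let $\tilde A_y$ be the $C^2$ function that equals $A$ on $[\theta_0(y)-\eta,\theta_0(y)+\eta]$ and is quadratic on either side. Then $\tilde A_y''\ge c$ and $|\tilde A_y''-w(y)|\le\eta$. Define $\tilde U$ by using $\tilde A_{Y_i}$ in the $i$th term of $U$, and let $\tilde\Pi\propto e^{-n\tilde U}$ have mean $\tilde m$. By \eqref{eq:gram}, $\nabla^2\tilde U\succeq cI$. Hence (F1) and \eqref{eq:equiv} give
\begin{equation}\label{eq:tail}
\tilde\Pi(\|\theta-\tilde m\|_\infty>t\sqrt\rho)\le2De^{-ct^2}.
\end{equation}
The identity $\mathbb E_{\tilde\Pi}\nabla\tilde U=0$ reads
\[
H(\tilde m-K\theta_0)=S+\hat K(wr)-\Lambda K\theta_0+O\big(\eta\,\mathbb E_{\tilde\Pi}\|\theta-\theta_0\|_\infty\big).
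\]
So $\|\tilde m-\theta_0\|_\infty\le\tO(\delta)+C\eta\|\tilde m-\theta_0\|_\infty$, with $C$ independent of $\eta$. Fixing $\eta$ small gives $\tilde m=\theta_0+\tO(\delta)$.

Let $\mathcal C_t=\{\theta\in V:\|\theta-K\theta_0\|_\infty\le t\eta/4\}$. Since $U=\tilde U$ on $\mathcal C_2$,
\[
\Pi_n(\mathcal C_2)/\Pi_n(\mathcal C_1)\le1/\tilde\Pi(\mathcal C_1)=1+\omega
\]
with $\omega$ negligible. By (F2), $\Pi_n(\mathcal C_{n^2})\le(1+\omega)^{n^2}\Pi_n(\mathcal C_1)$.

Under the prior, $\|\theta\|_\infty\le C\sum_j2^{-j\alpha_0}\max_l|Z_{j,l}|$ is sub-Gaussian uniformly in $J$. The likelihood is at most one, and its prior mean is at least $e^{-Cn}$ by Jensen's inequality. Therefore $\Pi_n(\|\theta\|_\infty>t)\le Ce^{Cn-ct^2}$. Thus $\Pi_n(\mathcal C_{n^2}^c)$ is negligible, and so are $\Pi_n(\mathcal C_1^c)$ and the total variation distance between $\Pi_n$ and $\tilde\Pi$.

Under both measures, each fixed moment of $\|\theta\|_\infty$ is at most polynomial in $n$. By Cauchy--Schwarz, $m-\tilde m$ is negligible and (i) follows from \eqref{eq:tail}. Part (iii) follows from (F1) for $\tilde\Pi$.

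\emph{The Gaussian family.} Let $\eta_n=\delta\log^2n$. Consider the nonempty compact convex set of pairs $(m,g)$, where $m\in V$ and $g$ is a function on the design points, such that
\[
\|m-\theta_0\|_\infty\le\eta_n,\qquad \max_i|g(Y_i)-w(Y_i)|\le2\eta_n .
\]
For such a pair let $Q=N(m,(nH_g)^{-1})$. By \eqref{eq:gram}, $H_g\succeq cI$, so each $\theta(y)$ has variance $O(\rho)$ under $Q$. Hence $\mathbb E_Q\Psi(\theta)-f_0=w(m-\theta_0)+O(\eta_n^2)$, and
\[
\mathbb E_Q\nabla U=H(m-K\theta_0)+O(\delta\log n),\qquad \|\mathbb E_Q\psi(\theta)-w\|_\infty\le\eta_n+C\sqrt\rho .
\]
The continuous map $(m,g)\mapsto(m-G\,\mathbb E_Q\nabla U,\ \mathbb E_Q\psi(\theta))$ therefore sends the set into itself. By Brouwer's theorem it has a fixed point. At that point $\mathbb E_Q\nabla U=0$ and $\mathbb E_Q\nabla^2U=H_g$. Gaussian integration by parts gives (ii) for this $Q$, and (F1) gives (i) and (iii).

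Any nondegenerate Gaussian $Q'$ is the law of $\theta'=m'+\mathsf Tz$ with $\mathsf T$ symmetric positive definite. By (ii),
\[
n\,\mathbb E\langle\nabla U(\theta),\theta'-\theta\rangle=\operatorname{tr}(\mathsf T-I)\ge\log\det \mathsf T .
\]
It follows that
\[
\KL(Q'\|\Pi_n)-\KL(Q\|\Pi_n)=n\,\mathbb E[U(\theta')-U(\theta)]-\log\det\mathsf T\ge n\,\mathbb E\,\mathcal D(\theta,\theta'-\theta).
\]
Since $U$ is strictly convex, $Q$ is the unique minimizer $\hat Q$, and (iv) holds.
\end{proof}

Take $F=1$ in (ii), and then pair the resulting identity with the constant function. This gives
\begin{equation}\label{eq:mean}
\hat K(\hat f-f_0)+\Lambda m=S,\qquad \nu_n\hat f=\frac1n\sum_i\xi_i-\frac1n\int m .
\end{equation}

\begin{lemma}\label{lem:mom}
For a regular sample and either family, $E[z(y)z(y')z(y'')]=\tO(\rho^2)$ uniformly, and
\begin{align}
E[z(y)\,z]&=n^{-1}H_{\psi(m)}^{-1}K_y+\tO(\rho^2),\label{eq:cov}\\
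\hat f&=\Psi(m)+\tfrac12\psi'(m)v+\tO(\rho^2)\quad\text{in }\|\cdot\|_* .\label{eq:fhat}
\end{align}
The values of $\hat p$ for the two families differ by $\tto(\rho^2)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:loc}(i), $E\|z\|_\infty^q=\tO(\rho^{q/2})$. Expanding $\nabla U$ at $m$ and subtracting $E\nabla U=0$ gives
\[
\nabla U(\theta)=H_{\psi(m)}z+\tfrac12\hat K\big(\psi'(m)(z^2-v)\big)+O\big(\|z\|_\infty^3+E\|z\|_\infty^3\big).
\]
For the Gaussian family the third moments vanish. For the exact posterior, apply Lemma~\ref{lem:loc}(ii) to $F=z(y)z(y')$, for which $E\nabla F=0$. This yields $H_{\psi(m)}E[Fz]=\tO(\rho^2)$, which proves the first claim. For either family, the choice $F=z(y)$ has $\nabla F=K_y$ and now gives \eqref{eq:cov}.

For \eqref{eq:fhat}, expand $\Psi(m+z)$ to third order. We have $\|m\|_*\le C$, and $\|Ez^3\|_*=\tO(\rho^2)$ by the remark after \eqref{eq:equiv}. The integral form of the remainder has $\|\cdot\|_*$ norm at most $C\|z\|_\infty^4(1+\|z\|_\infty)$.

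Finally, mark the Gaussian quantities by $\circ$, and let $x=\|m-m^\circ\|_\infty$. By \eqref{eq:cov} the two covariance functions differ by $\tO(\rho x+\rho^2)$, and so do $v$ and $v^\circ$ in $\|\cdot\|_*$. By \eqref{eq:fhat},
\[
\hat f-\hat f^\circ=w(m-m^\circ)+\tO(\delta x+\rho^2).
\]
Subtracting the two versions of \eqref{eq:mean} gives $H(m-m^\circ)=\tO(\delta x+\rho^2)$. Hence $x=\tO(\rho^2)$, and \eqref{eq:fhat} gives $\|\hat f-\hat f^\circ\|_*=\tO(\rho^2)$. By \eqref{eq:quad} and the second identity in \eqref{eq:mean},
\[
\hat p-\hat p^\circ=\nu_n(\hat f-\hat f^\circ)+\tto(\rho^2)=O(x/n)+\tto(\rho^2)=\tto(\rho^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}

By Lemma~\ref{lem:mom} it suffices to treat $\hat Q=\Pi_n$. Define the posterior leverage
\[
h(y)=\frac{\Var\,\Psi(\theta(y))}{\hat f(y)(1-\hat f(y))}\in[0,1].
\]
A subscript ``$-$'' marks a quantity computed without the last observation.

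\begin{lemma}\label{lem:loo}
The sampling variance of $\hat p-\bar\ve$ is $\tto(1/n)$, and
\[
\Ez\hat p-p_0=\Ez\int h_-(\hat f_--f_0)+O(1/n).
\]
\end{lemma}

\begin{proof}
For bounded $F$, Bayes' rule gives the exact update
\begin{equation}\label{eq:update}
EF-E_-F=\Cov_-\big(F,\Psi(\theta(Y_n))\big)\,\frac{\xi_n-\hat f_-(Y_n)}{\hat f_-(Y_n)(1-\hat f_-(Y_n))}.
\end{equation}
We first compute the covariance for $F=p$ on a regular sample, omitting the subscript. For $\|g\|_2\le1$, let $F_g=\int g\Psi(\theta)$. By Lemma~\ref{lem:loc}(ii),
\[
n\Cov\big(F_g,\langle\nabla U,1\rangle\big)=\int g\,E\psi(\theta)=\int gw+\tO(\delta).
\]
Up to an additive constant, $\langle\nabla U,1\rangle=p(\theta)+\Xi(\theta)+n^{-1}\int\theta$, where $\Xi(\theta)=\nu_n\Psi(\theta)-p(\theta)$. By \eqref{eq:quad}, the gradient $\nabla\Xi=(\hat K-K)\psi(\theta)$ is bounded and is $\tto(1+\|\theta\|_\infty)$. Lemma~\ref{lem:loc} now gives
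\[
\Var F_g=O(1/n),\qquad \Var\,\Xi=\tto(1/n),\qquad \Var\Big(n^{-1}\int\theta\Big)=O(n^{-2}).
\]
Hence $n\Cov(F_g,p)=\int gw+\tto(1)$, uniformly in $g$. By duality,
\[
\big\|n\Cov\big(p,\Psi(\theta(\cdot))\big)-w\big\|_2=\tto(1).
\]
Also $\hat f_-=f_0+\tO(\delta)$ on regular samples. The last observation is independent of the others, and irregular samples have negligible probability. So \eqref{eq:update} yields
\begin{equation}\label{eq:infl}
\Ez(\hat p-\hat p_--\ve_n/n)^2=\tto(n^{-2}).
\end{equation}
The Efron--Stein inequality and exchangeability give the variance bound.

By \eqref{eq:mean} and exchangeability, $\Ez\hat f(Y_n)=\Ez\nu_n\hat f=p_0+O(1/n)$. On the other hand, \eqref{eq:update} with $F=\Psi(\theta(Y_n))$ gives
\[
\Ez\hat f(Y_n)=\Ez\hat p_--\Ez\int h_-(\hat f_--f_0).
\]
Finally, $\Ez\hat p_-=\Ez\hat p+O(1/n)$ by \eqref{eq:infl}.
\end{proof}

\begin{lemma}\label{lem:bias}
$\Ez\int h_-(\hat f_--f_0)=\mathcal B_n(\theta_0)+\tto(\rho\lambda)$.
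\end{lemma}

\begin{proof}
We again omit the subscript. The integrand is bounded, so irregular samples can be ignored. Fix a regular design, and let $\Eb$ denote expectation over the labels, conditioned on the sample being regular. Let $e=GS$, so that $\|e\|_*=\tO(\sqrt\rho)$.

\emph{Step 1: the noise.} The function $S$ is bounded for all values of the labels. The conditioning therefore changes its moments negligibly. In particular $\Eb S$ is negligible. By symmetry of $G$, up to a negligible term,
\[
\Eb[e(y)e(y')]=n^{-1}\big(G\hat K(w\,GK_{y'})\big)(y).
\]
By \eqref{eq:G} and \eqref{eq:quad}, $w\,GK_{y'}=K_{y'}+\tto(D)$ and $\hat KK_{y'}=K_{y'}+\tto(D)$. Therefore
\begin{equation}\label{eq:ee}
w(y)\,\Eb[e(y)e(y')]=K(y,y')/n+\tto(\rho).
\end{equation}
By \eqref{eq:fhat}, $\hat f-f_0=w(m-\theta_0)+\tO(\delta^2)$. Then \eqref{eq:mean} gives $H(m-K\theta_0)=S+\tO(\lambda)$, so
\begin{equation}\label{eq:lin}
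m-\theta_0=e+\tO(\lambda),\qquad \hat f-f_0=we+\tO(\lambda).
\end{equation}

\emph{Step 2: the mean error of the fit.} By \eqref{eq:cov} and \eqref{eq:G}, $wv=k/n+\tto(\rho)$. Expanding \eqref{eq:fhat} to second order at $\theta_0$ and using \eqref{eq:lin} gives
\[
\hat f-f_0=w(m-\theta_0)+\tfrac12\kappa\,(we^2+k/n)+\tto(\lambda).
\]
Put $u=\Eb m-K\theta_0\in V$ and $g=-wr+\kappa k/n$, so that $\|g\|_*\le C\lambda$. By \eqref{eq:ee},
\[
\Eb\hat f-f_0=wu+g+\tto(\lambda).
\]
Averaging \eqref{eq:mean} and using \eqref{eq:prior} and \eqref{eq:quad}, we get $Hu=-Kg+\tto(\lambda)$. By \eqref{eq:G}, $wu=-Kg+\tto(\lambda)$.

Now $Kr=0$. The function $k$ is invariant under shifts by $2^{-J}\mathbb Z^d$, so its coefficients $\langle k,\phi_l\rangle$ are all equal. Thus $Kk$ is the constant $\int k=D$. By \eqref{eq:comm}, $Kg=\kappa D/n+\tto(\lambda)$, and so
\begin{equation}\label{eq:meanfit}
\Eb\hat f-f_0=-wr+\kappa\,(k-D)/n+\tto(\lambda).
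\end{equation}

\emph{Step 3: the leverage.} By Lemma~\ref{lem:mom}, $\Var\,\Psi(\theta(\cdot))=\psi(m)^2v+\tO(\rho^2)$ and $\hat f(1-\hat f)=\psi(m)+O(\rho)$. Hence $h=\psi(m)v+\tO(\rho^2)$. By \eqref{eq:lin}, $\psi(m)=w+\kappa we+\tO(\lambda)$, and a Neumann series gives
\[
H_{\psi(m)}^{-1}K_y=GK_y-G\hat K(\kappa we\,GK_y)+\tO(D\lambda).
\]
Insert this in \eqref{eq:cov}, and simplify the terms linear in $e$ using \eqref{eq:comm}, \eqref{eq:quad} and \eqref{eq:G}. The result is
\[
h=h_0+h_1+\tO(\rho\lambda)+\tto(\rho^{3/2}),\qquad
h_1(y)=\frac{\kappa(y)}n\Big(k(y)e(y)-\int K(y,y')^2e(y')\,dy'\Big).
\]
Here $h_0(y)=w(y)(GK_y)(y)/n=k(y)/n+\tto(\rho)$ does not depend on the labels, and $h_1=\tO(\rho^{3/2})$.

\emph{Step 4: the product.} Since $\hat f-f_0=\tO(\delta)$, the two remainders in $h$ contribute $\tto(\rho\lambda)$. By \eqref{eq:lin}, \eqref{eq:meanfit} and \eqref{eq:ee},
\begin{align*}
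\Eb[h(\hat f-f_0)]&=h_0\,(\Eb\hat f-f_0)+w\,\Eb[h_1e]+\tto(\rho\lambda)\\
&=-\frac{kwr}n+\frac\kappa{n^2}\Big(k(k-D)+k^2-\int K(\cdot,y')^3\,dy'\Big)+\tto(\rho\lambda).
\end{align*}
The expression in large parentheses is $D^2$ times the periodic integrand of \eqref{eq:cphi}, evaluated at $2^Jy$. The function $\kappa$ varies by $\tto(1)$ on each cell and has integral $1-2p_0$. Integrating over $y$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:k0}
The function $k_0$ is not constant, and $c_\phi\ge\int_{[0,1]^d}(k_0-1)^2>0$.
\end{lemma}

\begin{proof}
Orthonormality gives $\int_{[0,1]^d}k_0=1$ and $\int K_0(y,y')^2dy'=k_0(y)$. Moreover,
\[
K_0(y,y')^3\le\tfrac12K_0(y,y')^2\,\big(k_0(y)+k_0(y')\big).
\]
The kernel $K_0$ is symmetric and invariant under simultaneous integer shifts. So the right side integrates over $[0,1]^d\times\mathbb R^d$ to $\int_{[0,1]^d}k_0^2$. This proves the inequality for $c_\phi$.

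Since $k_0$ is a tensor product, it remains to show that it is not constant when $d=1$. Write $\phi(y)=\sum_{l=0}^N\mathsf c_l\phi(2y-l)$ with $\mathsf c_0\mathsf c_N\neq0$, where $\phi$ vanishes outside $(0,N)$. For $y\in[0,1]$ let $\Phi(y)=(\phi(y+i))_{0\le i<N}$. Then
\[
k_0(y)=|\Phi(y)|^2,\qquad \Phi(y/2)=\mathsf M\Phi(y),\qquad \mathsf M=(\mathsf c_{2i-j})_{0\le i,j<N}.
\]

We claim that $\mathsf M$ is invertible. The polynomial $\mathsf c(\zeta)=\sum_l\mathsf c_l\zeta^l$ satisfies the orthonormality relation $\mathsf c(\zeta)\mathsf c(1/\zeta)+\mathsf c(-\zeta)\mathsf c(-1/\zeta)=4$, and $\mathsf c(0)\ne0$. So $\mathsf c(\zeta)$ and $\mathsf c(-\zeta)$ are coprime. If $\mathsf Mu=0$ and $u(\zeta)=\sum_{j<N}u_j\zeta^j$, then $\mathsf c(\zeta)u(\zeta)$ is an odd polynomial. Hence $\mathsf c(-\zeta)$, which has degree $N$, divides $u(\zeta)$. This forces $u=0$.

Suppose now that $k_0\equiv1$. Consider the finite-dimensional space of polynomials of degree at most two that vanish on $\Phi([0,1])$. Composition with $\mathsf M$ maps this space injectively into itself, and hence onto itself. The space contains $|\cdot|^2-1$, so $|\mathsf M^{-j}\Phi(y)|=1$ for all $j\ge0$ and $y\in[0,1]$.

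Let $\mathsf W$ be the span of the vectors $\Phi(y)-\Phi(0)$. Then $\mathsf M\mathsf W=\mathsf W$, and $\mathsf M^j\to0$ on $\mathsf W$ because $\Phi$ is continuous at $0$. Therefore
\[
|\Phi(y)-\Phi(0)|\le\big\|\mathsf M^j|_{\mathsf W}\big\|\,\big|\mathsf M^{-j}(\Phi(y)-\Phi(0))\big|\le2\big\|\mathsf M^j|_{\mathsf W}\big\|\to0 .
\]
So $\phi$ is constant on every interval $[i,i+1]$. Being continuous and compactly supported, it vanishes. This is a contradiction.
\end{proof}

Theorem~\ref{thm:bias} follows from Lemmas~\ref{lem:mom}--\ref{lem:k0}. \qed

\subsection{Proof of Theorem~\ref{thm:gamma}}

Fix a regular sample and either family. For $t\in\mathbb R$ let
\[
L(t)=\sup_{Q\in\mathcal Q}\big\{t(\mathbb E_Qp-\hat p)-\KL(Q\|\Pi_n)+\KL(\hat Q\|\Pi_n)\big\}.
\]
Then $0\le L(t)\le|t|$, and for $\gamma>0$,
\begin{equation}\label{eq:T}
T_n(\gamma)=\big[L(\gamma c_-)-L(-\gamma c_+)\big]/\gamma .
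\end{equation}
For real $x,u,\tau$ define
\[
\ell(x,u)=A(x+u)-A(x)-\Psi(x)u=u^2\int_0^1(1-t)\psi(x+tu)\,dt,
\]
\[
\mathcal J(\tau,x,u)=\tau[\Psi(x+u)-\Psi(x)]-\ell(x,u),\qquad \mathcal L(\tau,x)=\sup_u\mathcal J(\tau,x,u)\ge0 .
\]
We have $|\partial_x\mathcal J|\le|\tau u|+u^2$. For bounded $x$ we also have $\ell(x,u)\ge cu^2/\max(1,|u|)$, so the supremum may be restricted to $|u|\le C|\tau|$.

\begin{lemma}\label{lem:L}
For all real $\tau$ and $u$,
\begin{equation}\label{eq:Llow}
L(n\tau)/n\ge\int\mathcal J(\tau,\theta_0(y),u)\,dy-\tto(|\tau u|+u^2).
\end{equation}
For $\tau$ in any fixed bounded interval, with constants depending on that interval,
\begin{equation}\label{eq:Lup}
L(n\tau)/n\le\int\mathcal L(\tau,\theta_0(y))\,dy+\tto(\tau^2)+O(|\tau|/n).
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:Llow}, translate $\hat Q$ by the constant function $u$. Since $E\nabla U=0$, the divergence increases by $nE\,\nu_n\ell(\theta,u)+u^2/2$. Now replace $\theta$ by $\theta_0$ using Lemma~\ref{lem:loc}(i), and replace $\nu_n$ by the integral using \eqref{eq:quad}.

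For \eqref{eq:Lup}, note that $\mathcal D(\theta,u)\ge\nu_n\ell(\theta,u)$ for $u\in V$. By Lemma~\ref{lem:loc}(iv),
\[
\frac{L(n\tau)}n\le E\sup_{u\in V}\sum_I\Gamma_I,\qquad
\Gamma_I=\tau\int_I[\Psi(\theta+u)-\Psi(\theta)]-\nu_n\big(1_I\,\ell(\theta,u)\big).
\]
The supremum is at most $|\tau|$, so the event $\|z\|_\infty>\sqrt\rho\log n$ contributes $O(|\tau|/n)$. Outside this event, $\theta=\theta_0+\tO(\delta)$ and $\|\theta\|_*\le C$. With $x=\|u\|_I$, inequality \eqref{eq:gram} gives
\[
D\,\Gamma_I\le|\tau|\min(1,x)-c\min(x,x^2).
\]
Thus $\Gamma_I\le0$ unless $x\le C|\tau|$. In the latter case $\|\ell(\theta,u)\|_I\le C\tau^2$, and \eqref{eq:quad} gives
\[
\Gamma_I=\int_I\mathcal J(\tau,\theta,u)+\tto(\tau^2/D)\le\int_I\mathcal L(\tau,\theta_0)+\tto(\tau^2/D).
\]
The final bound holds in both cases. Summing over cells proves \eqref{eq:Lup}.
\end{proof}

For bounded $x$ and $|\tau|\le1$, Taylor's theorem shows that $\mathcal L(\tau,x)$ and $\mathcal J(\tau,x,\tau)$ both equal $\psi(x)\tau^2/2+O(|\tau|^3)$. Lemma~\ref{lem:L} therefore gives, for $|t|\le n$,
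\begin{equation}\label{eq:Lexp}
L(t)=\frac{t^2}{2n}\big\{\sigma^2+O(|t|/n)+\tto(1)\big\}+O(|t|/n).
\end{equation}
For $|t|>n$ the same statement follows from $0\le L(t)\le|t|$. Substituting in \eqref{eq:T} proves Theorem~\ref{thm:gamma}. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

The lower bound needs the sign of $T_n(\gamma)$ also when $\gamma$ is of order $n$ or larger. Let $x^*=\log(c_+/c_-)$, so that $\Psi(x^*)=p^*$.

\begin{lemma}\label{lem:sign}
Let $c_->c_+$. There is $\epsilon_0>0$ such that, if $\|\theta_0-x^*\|_\infty\le\epsilon_0$ and the sample is regular, then
\[
T_n(\gamma)\ge c\min(1,\gamma/n)-C/n\qquad\text{for all }\gamma\ge0 .
\]
\end{lemma}

\begin{proof}
Put $\tau=\gamma/n$. Since $\sigma^2\ge c$, \eqref{eq:T} and \eqref{eq:Lexp} prove the claim for $\tau\le\tau_0$, where $\tau_0>0$ is a small constant.

For large $\tau$, use $L(-\gamma c_+)\le\gamma c_+\hat p$ and \eqref{eq:Llow} with a fixed $u$. Since $\hat p=p^*+O(\epsilon_0)+o(1)$,
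\[
T_n(\gamma)\ge c_-\big(\Psi(x^*+u)-p^*\big)-c_+p^*-Cu^2/\tau-C\epsilon_0-o(1).
\]
We have $c_-(1-p^*)-c_+p^*=c_--c_+>0$. Choose $u$ large, then $\tau_1$ large, then $\epsilon_0$ small. This gives $T_n(\gamma)\ge c$ for $\tau\ge\tau_1$.

For $\tau\in[\tau_0,\tau_1]$, write $\mathcal L_*=\mathcal L(\cdot,x^*)$. Apply \eqref{eq:Lup} to $L(-\gamma c_+)$. Apply \eqref{eq:Llow} to $L(\gamma c_-)$, with the $u$ that attains $\mathcal L_*(\tau c_-)$. We obtain
\[
T_n(\gamma)\ge\big[\mathcal L_*(\tau c_-)-\mathcal L_*(-\tau c_+)\big]/\tau-C\epsilon_0-o(1).
\]
The substitution $q=\Psi(x^*+u)$ shows that
\[
\mathcal L_*(t)=\sup_{0<q<1}\Big\{t(q-p^*)-\int_{p^*}^q\frac{q'-p^*}{q'(1-q')}\,dq'\Big\}.
\]
Since $p^*<1/2$, the integral at $q=p^*+x$ is at most its value at $q=p^*-x$, for $0<x<p^*$. Hence $\mathcal L_*(-t)\le\mathcal L_*(t)$ for $t>0$. The function $\mathcal L_*$ is convex and vanishes only at zero, so $\mathcal L_*(t)/t$ is positive and nondecreasing for $t>0$. It follows that
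\[
\frac{\mathcal L_*(\tau c_-)-\mathcal L_*(-\tau c_+)}\tau\ge(c_--c_+)\frac{\mathcal L_*(\tau_0c_+)}{\tau_0c_+}>0 .
\]
Decreasing $\epsilon_0$ if necessary completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(i) The gap is bounded, so we may assume $\gamma\le n$. By \eqref{eq:rule},
\[
\OG(\mathtt a_\gamma)\le(c_++c_-)|\hat p-p_0|+|T_n(\gamma)| .
\]
Theorem~\ref{thm:bias} gives $\Ez|\hat p-p_0|\le C(n^{-1/2}+\rho\lambda)$. Theorem~\ref{thm:gamma} gives $|T_n(\gamma)|\le C(\gamma+1)/n$ outside an event of negligible probability.

(ii) By exchanging the labels and replacing $\theta$ by $-\theta$, we may assume $c_->c_+$. By Lemma~\ref{lem:k0}, $k_0$ is a nonconstant function on the torus. So $\langle k_0,\chi\rangle>0$ for some $\chi=\pm\vartheta_{j_0,l}$ with $j_0\ge1$. The dilate $\chi(2^J\cdot)$ is $\pm D^{-1/2}$ times a sum of $D$ distinct basis functions of level $J+j_0$. Define
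\begin{equation}\label{eq:hard}
\theta_0=x+r,\qquad r=-B\,2^{-j_0(\beta+d/2)}\,b\,\chi(2^J\cdot).
\end{equation}
The constant $x$ is chosen so that $p_0=p^*-\epsilon\Delta_n(\gamma)$, where $\epsilon>0$ is a small constant. Then $|x-x^*|\le C(\epsilon+b)$. So $\theta_0\in\Theta$, $K\theta_0=x$, and Lemma~\ref{lem:sign} applies.

Since $k=Dk_0(2^J\cdot)$ and $w=\psi(x)+O(b)$,
\[
-\frac1n\int kwr=\rho b\,\big\{B\,2^{-j_0(\beta+d/2)}\psi(x)\langle k_0,\chi\rangle+O(b)\big\}\ge c\rho b .
\]
Also $1-2p_0\ge1-2p^*>0$. Hence $\mathcal B_n(\theta_0)\ge c\rho\lambda$.

By the Berry--Esseen theorem, $\bar\ve\ge n^{-1/2}$ with probability bounded away from zero. By Markov's inequality, with probability tending to one the sample is regular and $|\mathcal R_n|\le(n^{-1/2}+\rho\lambda)/\log n$. On the intersection of these events, for all $\gamma'\ge\gamma$,
\[
(c_++c_-)(\hat p-p^*)+T_n(\gamma')\ge c\,\Delta_n(\gamma)-(c_++c_-)\,\epsilon\,\Delta_n(\gamma),
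\]
where $c$ does not depend on $\epsilon$. For small $\epsilon$ the right side is positive. Then $\mathtt a_{\gamma'}=+1$ although $p_0<p^*$, and the gap equals $(c_++c_-)\epsilon\Delta_n(\gamma)$.

(iii) Use \eqref{eq:hard} again. Now $p_0<1/2$, so the second bias term is nonnegative. Since $\beta\le2\alpha$, we have $\lambda\le Cb$, and so $\mathcal B_n(\theta_0)\ge c\rho\lambda$ still holds. Theorem~\ref{thm:gamma} gives $T_n(\gamma)=o(n^{-1/2})$. The last step of (ii) now applies with $\gamma'=\gamma$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bvm}}

We first show that the law of $\sqrt n(p(\theta)-\hat p)$ under $\hat Q$ is within $o(1)$ of $N(0,\sigma^2)$ in $d_{BL}$, uniformly over $\Theta$ and over regular samples.

For the exact posterior, the Donsker--Varadhan formula shows that $t\mapsto L(t\sqrt n)$ is the cumulant generating function of this law. The claim follows from \eqref{eq:Lexp}, by passing to subsequences along which $\sigma^2$ converges.

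For the Gaussian family, the covariance is $(nH_g)^{-1}$ with $g=w+\tO(\delta)$. The gradient of $p(\theta)-\int w\theta$ is $K(\psi(\theta)-w)$, so this difference has variance $\tto(1/n)$ by (F1). Since $H_g1=Kw+\tto(1)$, the Gaussian variable $\int w\theta$ has variance
\[
n^{-1}\langle Kw,H_g^{-1}Kw\rangle=(\sigma^2+\tto(1))/n .
\]
This proves the claim for both families.

The uniform BvM property is therefore equivalent to $\sqrt n(\mathcal B_n(\theta_0)+\mathcal R_n)\to0$ in probability, uniformly over $\Theta$. There are three cases.
\begin{enumerate}
\item If $\alpha+\beta>d/2$ and $\alpha>d/6$, then $\rho\lambda=o(n^{-1/2})$, and the convergence holds by Theorem~\ref{thm:bias}.
\item If $\alpha+\beta\le d/2$ and $\alpha>d/6$, then $\rho b\ge cn^{-1/2}$ and $\rho^2=o(n^{-1/2})$. The convergence fails along \eqref{eq:hard} with $x=0$.
\item If $\alpha\le d/6$, let $\theta_0$ be a nonzero constant. It belongs to $\Theta$ for every $\beta$, and $\hat Q$ does not depend on $\beta$. We may therefore apply Theorem~\ref{thm:bias} with $\beta=2\alpha$. This gives $(\mathcal B_n(\theta_0)+\mathcal R_n)/\rho^2\to c_\phi(1-2p_0)\ne0$ in probability. Since $\rho^2\ge cn^{-1/2}$, the convergence fails.
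\end{enumerate}
If $\alpha<d/6$ in the last case, then $\sqrt n|\hat p-p_0|\to\infty$ in probability. On regular samples the endpoints of the credible interval are within $O(n^{-1/2})$ of $\hat p$. So its coverage tends to zero. \qed

\end{document}
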